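\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ca}{\mathcal}

\title{An elementary proof of a corrected exponential estimate for
Hilbert space-valued Ornstein--Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $Z$ solve $\mathrm dZ=-AZ\dd t+\mathrm dB$, $Z_0=0$, in a Hilbert space $H$,
where $B$ is a cylindrical Brownian motion and $A$ is positive and self-adjoint
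with trace-class inverse. The main theorem of Wresch (arXiv:1612.07745) asserts
that $X=\int_0^1\big(b(t,Z_t+h(t))-b(t,Z_t)\big)\dd t$ has Gaussian tails on the
scale $\|h\|_\infty$ when $b$ is bounded and Borel with rapidly decaying
components. We show that this is false for every such $A$ in infinite dimensions.
In its place we prove $\E\exp(|X|^2/K^2)\le3$ with
$K=9\|h\|_\infty+3\int_0^1|A^{1/2}h(t)|\dd t$, for all Borel $b$ with
$\|b\|_\infty\le1$ and all deterministic $h$ with $0<K<\infty$. The added term is
necessary up to a constant factor. The proof is one Gaussian integration by parts,
carried out conditionally on a grid of times. It needs no It\^o calculus, no
time-reversal theorem and no smoothing of $b$. Corrected concentration and moment
bounds follow.
\end{abstract}

\section{Introduction}

Throughout, $H$ is a real Hilbert space with norm $|\cdot|$ and orthonormal basis
$(e_n)_{n\in\N}$, and $x_n:=\langle x,e_n\rangle$. The self-adjoint operator $A$
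satisfies
\[
 Ae_n=\lambda_ne_n,\qquad \lambda_n>0,\qquad
 \Lambda:=\sum_{n\in\N}\lambda_n^{-1}<\infty .
\]
Given a cylindrical $(\ca F_t)$-Brownian motion $B$ and $\ell\in(0,1]$, we write
$Z^{\ell A}$ for the continuous $H$-valued Ornstein--Uhlenbeck process
\[
 \mathrm dZ^{\ell A}_t=-\ell AZ^{\ell A}_t\dd t+\mathrm dB_t,\qquad Z^{\ell A}_0=0 .
\]
For bounded Borel maps $b\colon[0,1]\times H\to H$ and $h\colon[0,1]\to H$ put
\[
 X(b,h):=\int_0^1\Big(b\big(t,Z^{\ell A}_t+h(t)\big)-b\big(t,Z^{\ell A}_t\big)\Big)\dd t,
 \qquad
 [h]:=\int_0^1\big|(\ell A)^{1/2}h(t)\big|\dd t\in[0,\infty].
\]
We call $b$ \emph{admissible} if $|b(t,x)|\le1$ and
$\sum_n\lambda_ne^{2\lambda_n}b_n(t,x)^2\le1$ for all $(t,x)$.

The main theorem of Wresch \cite[Theorem 2.3]{Wre16} states that
\begin{equation}\label{claim}
 \E\exp\Big(\frac{\beta_A}{\|h\|_\infty^2}\,|X(b,h)|^2\Big)\le3
\end{equation}
for all admissible $b$ and all bounded Borel $h\neq0$ with values in $D(A)$, where
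\begin{equation}\label{beta}
 \beta_A=\frac1{4\Lambda^2}\inf_{n}\frac{\alpha_{\lambda_n}e^{2\lambda_n}}{\lambda_n}>0,
 \qquad
 \alpha_\lambda=\frac19\min\Big(\frac1{256},\,
 \frac{\lambda}{4(e^{2\lambda}+1)\arctan^2\sqrt{e^{2\lambda}-1}}\Big).
\end{equation}
\textbf{This statement is false, so no proof of it at full strength can be given.}
For every $A$ there is a single admissible $b$ for which \eqref{claim} fails,
whatever positive constants replace $\beta_A$ and $3$. The error in \cite{Wre16}
comes just after Equation (2.3.1), where
$\lambda_i^{1/2}e^{\lambda_i}\sup_j\lambda_j^{-1/2}e^{-\lambda_j}$ is bounded by $1$,
although it tends to infinity with $i$. Admissibility restricts the values of $b$.
It does not restrict how $b$ depends on the high coordinates of $x$.

What we prove instead is
\begin{equation}\label{main}
 \E\exp\bigg(\frac{|X(b,h)|^2}{(9\|h\|_\infty+3[h])^2}\bigg)\le3
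 \qquad\text{whenever }\|b\|_\infty\le1,\ h\ne0,\ [h]<\infty .
\end{equation}
No decay of the components of $b$ is assumed, and the constants are absolute.

For Brownian motion in $\R^d$ the estimate is due to Davie \cite{Dav07}, who
expanded all moments into iterated integrals. L\^e \cite{Le22} reduced it to
Davie's second-moment bound by a quantitative John--Nirenberg inequality.
The closest earlier argument, and the one followed in \cite{Wre16}, is that of
Shaposhnikov \cite{Sha14}. He takes $b$ smooth, expresses the integral of its
derivative as a quadratic covariation \cite{FPS95}, and inserts the equation of
the time-reversed process. This gives a forward martingale, a backward martingale
and a drift term, as in the decomposition of Lyons and Zheng \cite{LZ88}. Borel
$b$ is then reached by approximation.

We keep these three terms, and Shaposhnikov's use of Jensen's inequality for the
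drift, but obtain them more directly. Suppose that we condition a real Brownian
motion $W$ on a grid of times, and let $s<t<u$ with $s,u$ adjacent grid points.
Integration by parts in the variable $W_t$ produces the weight
\[
 \frac{W_t-W_s}{t-s}-\frac{W_u-W_t}{u-t}
 =\frac{W_t}{t}-\frac{W_u-W_t}{u-t}+\Big(\frac{W_t-W_s}{t-s}-\frac{W_t}{t}\Big).
\]
On the right, the second term is independent of the path up to time $t$, and the
third is independent of the path from time $t$ on. Two discrete martingales
result. The computation is exact for Borel $b$, and it applies to all coordinates
of $Z^{\ell A}$ at once. Thus quadratic covariation, the time-reversal theorem,
the Burkholder--Davis--Gundy inequality, the reduction to one dimension and the
approximation of $b$ are all avoided.

The two lemmas we use are of a known kind, and we prove both. Lemma \ref{sum} is
a simple case of the dimension-free martingale bounds of \cite{KS91,Pin94}.
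Lemma \ref{ibp} is a form of Stein's identity \cite{Ste81}. Two-sided weights like
the one above also appear in Malliavin formulas for conditional expectations
\cite{BET04}. It is classical that the \emph{mean} of $X(b,h)$ is controlled by
Cameron--Martin norms of the shift; see for instance \cite[Lemma 3.1]{ABGS25}.

Proposition \ref{counter} is the counterexample. Estimate \eqref{main} is
Theorem \ref{thm}, whose proof uses only the two lemmas. Proposition \ref{sharp}
shows that $[h]$ is necessary. Corollary \ref{recover} recovers \eqref{claim},
with the constant \eqref{beta}, under an extra hypothesis on either $h$ or $b$.
Corollaries \ref{conc} and \ref{mom} correct the two applications given in
\cite{Wre16}.

\section{Exponential estimate}

Set $\kappa:=\min(1,\lambda_1^{-1/2}e^{-\lambda_1})$. Then $\kappa fe_1$ is
admissible for every real Borel function $f$ with $|f|\le1$.

\begin{pro}[Counterexample]\label{counter}
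There are a continuous, time-independent, admissible $b$ and constant shifts
$h^{(k)}\in D(A)\setminus\{0\}$ such that, for every $\ell\in(0,1]$ and $\beta>0$,
\[
 \frac{|\E X(b,h^{(k)})|}{\|h^{(k)}\|_\infty}\longrightarrow\infty
 \qquad\text{and}\qquad
 \E\exp\Big(\frac{\beta}{\|h^{(k)}\|_\infty^2}|X(b,h^{(k)})|^2\Big)\longrightarrow\infty .
\]
\end{pro}

\begin{proof}
As $\lambda_n\to\infty$, there are distinct indices $n_k$ with
$a_k:=\lambda_{n_k}^{1/2}\ge4^k$. Define
\[
 b(x):=\kappa\sum_{k\ge1}\frac k{a_k}\sin(a_kx_{n_k})\,e_1,
 \qquad h^{(k)}:=\frac{\pi}{2a_k}\,e_{n_k}.
\]
Since $\sum_kk4^{-k}<1$, the map $b$ is continuous and admissible. The shift
$h^{(k)}$ changes only the $k$-th summand, where it turns the sine into a cosine.
The variable $\zeta_t:=a_k\langle Z^{\ell A}_t,e_{n_k}\rangle$ is centred Gaussian
with variance at most $1/(2\ell)$. Hence
\[
 \big\langle\E X(b,h^{(k)}),e_1\big\rangle
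 =\frac{\kappa k}{a_k}\int_0^1\E[\cos\zeta_t-\sin\zeta_t]\dd t
 \ge\frac{\kappa k}{a_k}e^{-1/(4\ell)}
 =\frac{2\kappa k}{\pi}e^{-1/(4\ell)}\|h^{(k)}\|_\infty .
\]
This gives the first limit, and Jensen's inequality gives the second.
\end{proof}

We turn to \eqref{main}. For an $H$-valued random variable $U$ we use the Orlicz
norm
\[
 \|U\|_\psi:=\inf\big\{c>0:\ \E\exp(|U|^2/c^2)\le3\big\}.
\]
For $c>0$, the bound $\|U\|_\psi\le c$ is equivalent to $\E\exp(|U|^2/c^2)\le3$.
By Jensen's inequality and Fatou's lemma, such a bound is preserved under
conditional expectations and almost sure limits. Moreover, for a jointly
measurable family $(U_r)$ and an integrable function $c$,
\begin{equation}\label{mink}
 \|U_r\|_\psi\le c(r)\ \text{ for a.e.\ }r
 \qquad\Longrightarrow\qquad
 \Big\|\int U_r\dd r\Big\|_\psi\le\int c(r)\dd r .
\end{equation}
This is Jensen's inequality for $\exp(|\cdot|^2)$, applied to $U_r/c(r)$ and the
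probability measure proportional to $c(r)\dd r$. The same holds for sums.

\begin{lem}\label{sum}
Let $V_1,\dots,V_N$ be $H$-valued random variables with $|V_k|\le1$. Let
$\xi_k\sim\ca N(0,\sigma_k^2)$ be independent of
$(V_1,\dots,V_k,\xi_1,\dots,\xi_{k-1})$ for each $k$. Then
\[
 \Big\|\sum_{k=1}^N\xi_kV_k\Big\|_\psi\le\frac32\,\Sigma,
 \qquad\text{where }\Sigma^2:=\sum_{k=1}^N\sigma_k^2 .
\]
\end{lem}

\begin{proof}
We may assume $\Sigma>0$. Put $f_a(x):=a^{-1/2}\exp(|x|^2/(2a))$. Let $x,y\in H$
with $|y|\le1$, and let $\xi\sim\ca N(0,\sigma^2)$ with $\sigma^2<a$. We have
$|x+\xi y|^2\le|x|^2+2\xi\langle x,y\rangle+\xi^2$, so a Gaussian integral gives
\[
 \E f_a(x+\xi y)\le(a-\sigma^2)^{-1/2}
 \exp\Big(\frac{|x|^2}{2a}+\frac{\sigma^2\langle x,y\rangle^2}{2a(a-\sigma^2)}\Big)
 \le f_{a-\sigma^2}(x).
\]
Integrating out $\xi_N,\dots,\xi_1$ in turn, we get
$\E f_a(\sum_k\xi_kV_k)\le(a-\Sigma^2)^{-1/2}$ for $a>\Sigma^2$. Now take
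$a=\frac98\Sigma^2$, so that $2a=(\frac32\Sigma)^2$ and $a/(a-\Sigma^2)=9$.
\end{proof}

\begin{lem}\label{ibp}
Let the real variable $\gamma$ and the $H$-valued variables $U,U_1,\dots,U_N$ be
jointly Gaussian and centred. Suppose that $\E[\gamma U]=y$ and
$\E[\gamma U_k]=0$ for all $k$, and let $\ca G:=\sigma(U_1,\dots,U_N)$. Then, for
every bounded Borel $f\colon H\to H$,
\[
 \E\big[f(U+y)-f(U)\,\big|\,\ca G\big]
 =\E\Big[\gamma\int_0^1f(U+\theta y)\dd\theta\,\Big|\,\ca G\Big].
\]
\end{lem}

\begin{proof}
Both sides vanish if $\sigma^2:=\E\gamma^2=0$. Otherwise put
$\eta:=\gamma/\sigma^2$ and $R:=U-\eta y$. Then $\eta$ is uncorrelated with
$(R,U_1,\dots,U_N)$, hence independent of it. Condition on this vector. The
function $\Phi(z):=\int_z^{z+1}f(R+wy)\dd w$ is bounded and Lipschitz, with
$\Phi'(z)=f(R+zy+y)-f(R+zy)$ for a.e.\ $z$. The density $p$ of $\eta$ satisfies
$p'(z)=-\sigma^2zp(z)$, so
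\[
 \int_\R\Phi'(z)p(z)\dd z=\int_\R\sigma^2z\,\Phi(z)p(z)\dd z .
\]
This is the assertion with $\sigma(R,U_1,\dots,U_N)$ in place of $\ca G$. The
tower property finishes the proof.
\end{proof}

\begin{thm}\label{thm}
Let $\ell\in(0,1]$. Let $b\colon[0,1]\times H\to H$ and $h\colon[0,1]\to H$ be
bounded and Borel, with $[h]<\infty$. Then
\[
 \|X(b,h)\|_\psi\le\|b\|_\infty\big(9\|h\|_\infty+3[h]\big).
\]
\end{thm}

\begin{proof}
Replacing $A$ by $\ell A$ and rescaling $b$, we may assume $\ell=1$ and
$\|b\|_\infty=1$. Write $Z:=Z^A$ and $X:=X(b,h)$.

\medskip\noindent
\textbf{Step 1:} Difference quotients.

The centred Gaussian processes $M^n_w:=e^{\lambda_nw}\langle Z_w,e_n\rangle$,
$n\in\N$, are independent, and
\[
 \E[M^n_wM^n_{w'}]=\tau_n(w\wedge w'),\qquad
 \tau_n(w):=\frac{e^{2\lambda_nw}-1}{2\lambda_n}\ge w .
\]
From now on we consider only those $t\in(0,1)$ with $h(t)\in D(A^{1/2})$; almost
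every $t$ qualifies. For $v\in[0,1]\setminus\{t\}$ set
\[
 D_{t,v}:=\sum_ne^{\lambda_nt}h_n(t)\,\frac{M^n_v-M^n_t}{\tau_n(v)-\tau_n(t)} .
\]
The summands are independent, with variances
$e^{2\lambda_nt}h_n(t)^2/|\tau_n(v)-\tau_n(t)|$. These add up to
\begin{equation}\label{var}
 \E D_{t,v}^2=\sum_n\frac{h_n(t)^2}{\tau_n(|v-t|)}
 +2|A^{1/2}h(t)|^2\,\mathbf 1_{\{v<t\}}<\infty .
\end{equation}
So the series converges almost surely and in $L^2$. Its sum, taken to be $0$ where
it diverges, is a Borel function of $(t,v,Z_t,Z_v)$ and is jointly Gaussian with
$Z$. From $\E[(M^n_v-M^n_t)M^n_w]=\tau_n(v\wedge w)-\tau_n(t\wedge w)$ we read off
\begin{equation}\label{cov}
 \E[D_{t,v}Z_w]=
 \begin{cases}
  0,& w\le t\wedge v,\\
  e^{-(w-t)A}h(t),& w\ge t\vee v .
 \end{cases}
\end{equation}

\medskip\noindent
\textbf{Step 2:} Conditioning on a grid.

Fix $m\in\N$ and let $N:=2^m$, $\delta:=1/N$ and
$\ca G_m:=\sigma(Z_\delta,Z_{2\delta},\dots,Z_1)$. If $s<t<u$, where $s,u$ are
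adjacent points of $\{0,\delta,\dots,1\}$, put
\[
 S_t:=D_{t,0},\qquad F_t:=D_{t,u},\qquad G_t:=D_{t,s}-D_{t,0}.
\]
By \eqref{cov},
\begin{equation}\label{indep}
 F_t\text{ is independent of }(Z_w)_{w\le t},\qquad
 G_t\text{ is independent of }(Z_w)_{w\ge t}.
\end{equation}
In particular $G_t$ is independent of $S_t$, so that
$\E G_t^2=\E D_{t,s}^2-\E D_{t,0}^2$. The terms $2|A^{1/2}h(t)|^2$ cancel in this
difference, and \eqref{var} yields
\begin{equation}\label{three}
 \E S_t^2\le\frac{\|h\|_\infty^2}{t}+2|A^{1/2}h(t)|^2,\qquad
 \E F_t^2\le\frac{\|h\|_\infty^2}{u-t},\qquad
 \E G_t^2\le\frac{\|h\|_\infty^2}{t-s}.
\end{equation}
Let $\gamma_t:=D_{t,s}-D_{t,u}=S_t-F_t+G_t$. By \eqref{cov} again,
$\E[\gamma_tZ_t]=h(t)$, while $\E[\gamma_tZ_w]=0$ at every grid point $w$. We
apply Lemma \ref{ibp} with $\gamma=\gamma_t$, $U=Z_t$ and $f=b(t,\cdot)$, and
integrate over $t$. Fubini's theorem applies by \eqref{three}. With
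$V_t:=\int_0^1b(t,Z_t+\theta h(t))\dd\theta$ we obtain
\begin{equation}\label{dec}
 \E[X\,|\,\ca G_m]=\E[I_1-I_2+I_3\,|\,\ca G_m],
\end{equation}
where
\[
 I_1:=\int_0^1S_tV_t\dd t,\qquad I_2:=\int_0^1F_tV_t\dd t,\qquad
 I_3:=\int_0^1G_tV_t\dd t .
\]
Note that $V_t$ is a function of $(t,Z_t)$ and that $|V_t|\le1$.

\medskip\noindent
\textbf{Step 3:} The three terms.

We have $|S_tV_t|\le|S_te_1|$, so Lemma \ref{sum} with a single summand gives
$\|S_tV_t\|_\psi\le\frac32(\E S_t^2)^{1/2}$. By \eqref{mink} and \eqref{three},
\[
 \|I_1\|_\psi\le\frac32\int_0^1\Big(\frac{\|h\|_\infty}{\sqrt t}
 +\sqrt2\,|A^{1/2}h(t)|\Big)\dd t\le3\|h\|_\infty+3[h].
\]
For $I_2$ we group together the times $t_k:=k\delta+r$ with the same offset
$r\in(0,\delta)$:
\[
 I_2=\int_0^\delta\sum_{k=0}^{N-1}F_{t_k}V_{t_k}\dd r .
\]
The variables $V_{t_j}$ with $j\le k$ and $F_{t_j}$ with $j<k$ are functions of
$(Z_w)_{w\le t_k}$. By \eqref{indep}, Lemma \ref{sum} applies to the sum, and
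\eqref{mink} and \eqref{three} give
\[
 \|I_2\|_\psi\le\frac32\|h\|_\infty\int_0^\delta\sqrt{\frac N{\delta-r}}\dd r
 =3\|h\|_\infty .
\]
Likewise, $V_{t_j}$ with $j\ge k$ and $G_{t_j}$ with $j>k$ are functions of
$(Z_w)_{w\ge t_k}$. So Lemma \ref{sum} applies to $\sum_kG_{t_k}V_{t_k}$, read in
decreasing order of $k$, and
\[
 \|I_3\|_\psi\le\frac32\|h\|_\infty\int_0^\delta\sqrt{\frac Nr}\dd r=3\|h\|_\infty .
\]

\medskip\noindent
\textbf{Step 4:} Refining the grid.

By \eqref{dec} and Step 3, $\|\E[X|\ca G_m]\|_\psi\le9\|h\|_\infty+3[h]$ for every
$m$. Since $Z$ has continuous paths, the bounded variable $X$ is measurable with
respect to $\sigma(\bigcup_m\ca G_m)$. Hence $\E[X|\ca G_m]\to X$ in
$L^2(\Omega;H)$, and almost surely along a subsequence. The bound passes to the
limit.
\end{proof}

\begin{rem}
With $H=\R^d$, $A=0$ and $\tau_n(w)=w$, the same proof gives Davie's estimate for
Brownian motion in the form $\|X(b,h)\|_\psi\le9\|b\|_\infty\|h\|_\infty$.

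If $\|b\|_\infty\le1$ and $\partial_{x_i}b$ exists and is bounded, we may take
$h=\eps e_i$ in Theorem \ref{thm}, divide by $\eps$ and let $\eps\downarrow0$.
This gives
\[
 \Big\|\int_0^1\partial_{x_i}b(t,Z^A_t)\dd t\Big\|_\psi\le9+3\sqrt{\lambda_i}.
\]
For such $b$, this is the inequality of \cite[Lemma 2.2]{Wre16} with the
exponentially small constant $\alpha_{\lambda_i}$ replaced by
$(9+3\sqrt{\lambda_i})^{-2}$.
\end{rem}

The term $[h]$ is needed for every shape of the shift, and not only for the shifts
in Proposition \ref{counter}.

\begin{pro}\label{sharp}
Let $\ell\in(0,1]$, and let $h$ be bounded and Borel with values in $D(A)$. There
is an admissible $b$ with $\|b\|_\infty\le\kappa$ such that
\[
 \liminf_{\eps\downarrow0}\eps^{-1}\|X(b,\eps h)\|_\psi\ge\kappa[h].
\]
\end{pro}

\begin{proof}
For $t>0$ the covariance operator $Q_t$ of $Z^{\ell A}_t$ is diagonal, and the
eigenvalues $2\ell\lambda_n/(1-e^{-2\ell\lambda_nt})$ of $Q_t^{-1}$ lie in
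$[2\ell\lambda_n,\,2\ell\lambda_n+1/t]$. Hence $g(t):=Q_t^{-1}h(t)$ belongs to
$H$, and $\langle g(t),Z^{\ell A}_t\rangle$ has variance
\[
 \sigma(t)^2:=\langle g(t),h(t)\rangle\ge2|(\ell A)^{1/2}h(t)|^2 .
\]
Put $b(t,x):=\kappa\operatorname{sign}\langle g(t),x\rangle\,e_1$, with $g(0):=0$
and $\operatorname{sign}0:=0$. For a standard normal $\zeta$ we get
\[
 |\E X(b,\eps h)|=\kappa\int_0^1\P\big[|\zeta|<\eps\sigma(t)\big]\dd t .
\]
Fatou's lemma gives
\[
 \liminf_{\eps\downarrow0}\eps^{-1}|\E X(b,\eps h)|
 \ge\kappa\sqrt{\frac2\pi}\int_0^1\sigma(t)\dd t\ge\frac{2\kappa}{\sqrt\pi}[h].
\]
Finally, $|\E U|\le\sqrt{\ln3}\,\|U\|_\psi$ by Jensen's inequality, and
$\pi\ln3<4$.
\end{proof}

We can now say what remains true of \eqref{claim}.

\begin{cor}\label{recover}
Let $\ell\in(0,1]$, let $b$ be admissible, and let $h\ne0$ be bounded and Borel.
Then \eqref{claim} holds, with $\beta_A$ as in \eqref{beta}, in each of the
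following cases:
\begin{enumerate}
 \item[(a)] $[h]\le10\|h\|_\infty$;
 \item[(b)] each component $b_j(t,x)$ depends only on $t$ and on those $x_i$ with
 $\lambda_i\le e^{\lambda_j}$.
\end{enumerate}
Moreover, let $\ca K$ be a set of nonzero bounded Borel shifts with values in
$D(A)$, closed under multiplication by positive numbers. Then \eqref{claim} holds
with some $\beta>0$ in place of $\beta_A$, for all admissible $b$ and all
$h\in\ca K$, if and only if $\sup_{h\in\ca K}[h]/\|h\|_\infty<\infty$.
\end{cor}

\begin{proof}
Letting $\lambda_n\to\infty$ in \eqref{beta} shows that
$\beta_A\le(6\pi\Lambda)^{-2}$. So for (a) and (b) it suffices to prove
$\|X(b,h)\|_\psi\le6\pi\Lambda\|h\|_\infty$.

(a) Since $\lambda^{1/2}e^{-\lambda}\le(2e)^{-1/2}$ for all $\lambda>0$,
admissibility gives
$\|b\|_\infty\le\sup_n\lambda_n^{-1/2}e^{-\lambda_n}\le\Lambda/\sqrt{2e}$. Now
apply Theorem \ref{thm} and note that $39/\sqrt{2e}<17<6\pi$.

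(b) Let $P_j$ be the orthogonal projection onto the span of the $e_i$ with
$\lambda_i\le e^{\lambda_j}$. Then $X(b,h)=\sum_jX(b_je_j,P_jh)$. We have
$\|b_j\|_\infty\le\lambda_j^{-1/2}e^{-\lambda_j}$ and
$[P_jh]\le e^{\lambda_j/2}\|h\|_\infty$. Theorem \ref{thm} and the inequality
$e^{-\lambda/2}\le\lambda^{-1/2}$ give
\[
 \|X(b,h)\|_\psi\le12\|h\|_\infty\sum_j\lambda_j^{-1/2}e^{-\lambda_j/2}
 \le12\Lambda\|h\|_\infty .
\]

In the last assertion, sufficiency follows from Theorem \ref{thm}. Conversely,
suppose that $\|X(b,\eps h)\|_\psi\le\beta^{-1/2}\eps\|h\|_\infty$ for all
admissible $b$, all $h\in\ca K$ and all $\eps>0$. Then Proposition \ref{sharp}
gives $\kappa[h]\le\beta^{-1/2}\|h\|_\infty$.
\end{proof}

Case (a) includes $h(t)=e^{-\ell tA}x$ for every $x\in H\setminus\{0\}$, because
$[h]\le|x|/\sqrt2$ by the Cauchy--Schwarz inequality. This is the shift produced
by starting the process at $x$ instead of $0$.

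\section{A concentration of measure result}

Taken with $r=0$ and $u=1$, each of Corollaries 3.1 and 3.2 in \cite{Wre16} would
bound $\E|X(b,h)|$ by a fixed multiple of $\|h\|_\infty$ for constant $h\in D(A)$.
By Proposition \ref{counter}, both are false as stated. We give corrected
versions. The first of the two statements is used in the path-by-path uniqueness
proof of \cite{Wre17}; we make no claim about the validity of that uniqueness
theorem.

In this section $0\le r<u\le1$ and $\ell:=u-r$, and
$b\colon[r,u]\times H\to H$ is Borel with $\|b\|_\infty\le1$. For bounded Borel
$h_1,h_2\colon[r,u]\to H$ we write
\[
 J(h_1,h_2):=\int_r^u\Big(b\big(s,Z^A_s+h_1(s)\big)-b\big(s,Z^A_s+h_2(s)\big)\Big)\dd s .
\]

\begin{cor}\label{conc}
Suppose that
\[
 K:=9\,\ell^{1/2}\|h_1-h_2\|_\infty
 +3\int_r^u\big|A^{1/2}\big(h_1(s)-h_2(s)\big)\big|\dd s\in(0,\infty).
\]
Then, for every $\eta\ge0$, almost surely
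\[
 \E\Big[\exp\big(|J(h_1,h_2)|^2/K^2\big)\,\Big|\,\ca F_r\Big]\le3
 \qquad\text{and}\qquad
 \P\big[\,|J(h_1,h_2)|>\eta K\,\big|\,\ca F_r\big]\le3e^{-\eta^2}.
\]
\end{cor}

\begin{proof}
The process $\tilde Z_t:=\ell^{-1/2}\big(Z^A_{r+\ell t}-e^{-\ell tA}Z^A_r\big)$ is
independent of $\ca F_r$ and has the law of $Z^{\ell A}$. Conditionally on
$\ca F_r$ we may therefore treat $z:=Z^A_r$ as a constant. Set
\[
 \tilde b(t,x):=b\big(r+\ell t,\ \ell^{1/2}x+e^{-\ell tA}z+h_2(r+\ell t)\big),
 \qquad
 \tilde h(t):=\ell^{-1/2}(h_1-h_2)(r+\ell t).
\]
Then $J(h_1,h_2)=\ell X(\tilde b,\tilde h)$, with $X$ formed from $\tilde Z$, and
$K=\ell\,(9\|\tilde h\|_\infty+3[\tilde h])$. Theorem \ref{thm} gives the first
inequality, and Markov's inequality gives the second.
\end{proof}

\begin{cor}\label{mom}
Let $x,y$ be $\ca F_r$-measurable $H$-valued random variables with
$x-y\in D(A^{1/2})$ almost surely. Then, for every $p>0$, almost surely
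\[
 \E\big[\,|J(x,y)|^p\,\big|\,\ca F_r\big]
 \le3\Big(\frac p{2e}\Big)^{p/2}
 \Big(9\,\ell^{1/2}|x-y|+3\,\ell\,|A^{1/2}(x-y)|\Big)^p .
\]
\end{cor}

\begin{proof}
Since $\tilde Z$ is independent of $\ca F_r$, the preceding proof allows us to
treat $x$ and $y$, together with $Z^A_r$, as constants. Where $x=y$, both sides
vanish. Elsewhere, combine the first inequality of Corollary \ref{conc} with
$a^p\le(p/(2e))^{p/2}e^{a^2}$, which holds for all $a\ge0$.
\end{proof}

\end{document}
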